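# Convex Optimization with Constant Redundancy in the Adversarial Distributed Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central worker can defend itself against adversarial workers by sending each query to several of them and keeping the most frequent answer. With a fixed number of workers per query this answer is sometimes wrong, and one wrong cut ruins a cutting-plane method. We show that constant redundancy nevertheless suffices. Suppose only that the correct answer is more likely, by a fixed gap, than any single wrong one. Then a convex function on a convex body in $\mathbb R^d$ can be minimized to relative accuracy $\varepsilon$, with probability $1-\delta$, using $O(d\log(1/(\varepsilon\delta)))$ worker calls. For $\delta\ge\varepsilon$ this is the optimal cost without adversaries, and we prove that it is optimal for every small $\delta$ when $\varepsilon\le 1/(5d)$. The method polls the workers twice at each point. It applies a soft cut if the polls agree, and applies the same cut with a negative sign if they disagree. We also obtain the classical dimension-free rates, including the accelerated ones, with constant expected redundancy.

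## 1. Introduction

Redundancy is the simplest protection against Byzantine workers, and its price is the number of workers who must repeat each computation. Huang, Li and Needell [13] studied it for the randomized Kaczmarz method. Their central worker groups the returned results and uses the **mode**. The reliable workers therefore need only form the largest group, and the adversaries may be a majority. Their convergence bound contains an additive term proportional to the squared adversarial errors, and they leave a rigorous treatment of nonlinear problems open. We ask how much redundancy general convex optimization needs.

Consider the problem
$$
f^*=\min_{x\in K}f(x), \tag{1.1}
$$
where $K\subset\mathbb R^d$ is a known convex body and $f$ is convex and continuous. Put $B=\max_K f-f^*$. A point $x$ is an *$\varepsilon$-minimizer* if $f(x)-f^*\le\varepsilon B$. At an interior point $x$, all reliable workers return the same answer $a(x)=(f(x),g(x))$, where $g(x)\in\partial f(x)$.

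A *call* at $x$ returns the answer of one worker. We assume that, conditionally on everything that happened before the call,
$$
\mathbb P(\text{answer}=a(x))\ge p_0,\qquad \mathbb P(\text{answer}=a')\le p_1\quad\text{for each }a'\ne a(x), \tag{1.2}
$$
where $\gamma=p_0-p_1>0$ is known. Subject to (1.2), the adversary chooses the law of each answer with full knowledge of $f$ and of the past.

This covers drawing a random worker from a pool in which the reliable workers form a fraction $p_0$ and every error category forms a fraction at most $p_1$, as in [13]. It also covers a fully colluding fraction $p<1/2$, with $p_0=1-p$ and $p_1=p$. The errors may have any size, and the corrupted workers may change at every call, so a block-list does not help.

Without adversaries, the center of gravity method finds an $\varepsilon$-minimizer with $T=O(d\log(1/\varepsilon))$ calls [14]. To make all of its cuts correct with probability $1-\delta$, one takes the mode of order $\log(T/\delta)$ calls per step. An expected error of $\varepsilon B$ then costs order $d\log(1/\varepsilon)\log(d/\varepsilon)$ calls, so linear convergence is lost.

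### 1.1. Contribution

There are three results.

(i) We give a cutting-plane method that uses $O(d\log(1/(\varepsilon\delta)))$ calls for fixed $\gamma$ (Theorem 3.2). Its expected error after $N$ calls is at most $2Be^{-cN/d}$, where $c>0$ depends only on $\gamma$.

(ii) We show that this bound is optimal when $\delta\ge\varepsilon$ or $\varepsilon\le1/(5d)$ (Section 3.3).

(iii) We show that the optimal dimension-free rates for Lipschitz, smooth, and smooth strongly convex functions also hold with constant expected redundancy (Theorem 3.10).

The main result is (i). We know of no earlier method that attains the optimal cutting-plane rate with a constant fault probability in growing dimension. As usual in oracle complexity, we count calls only. We do not claim that the central worker's computation in (i) takes polynomial time.

### 1.2. Related work

**Adversarial workers.** Byzantine stochastic gradient descent [1] and reactive redundancy [11] identify faulty workers over time, which requires persistent identities. Dorfman, Yehya and Levy [8] allow a limited number of identity changes and use multilevel Monte Carlo at a logarithmic cost. Augustine et al. [2] tolerate an adversarial majority when outputs can be checked cheaply, which is not the case for subgradients of an unknown function. Quantile Kaczmarz methods [12] solve corrupted linear systems, and their subsampled form uses a sample size logarithmic in the number of iterations [7].

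**Noisy search.** Feige, Raghavan, Peleg and Upfal [10] showed that noisy binary search needs only constant overhead, while other tasks, such as parity, need logarithmic overhead. The search result extends to graphs [9], where one can query a median of an arbitrary weight distribution. In $\mathbb R^d$, however, the best cut through a point may remove only a $1/(d+1)$ fraction of the weight. Corruption-robust contextual search [16] updates a density in $\mathbb R^d$, but there the learner sees the direction of the cut before choosing its position. Here the point is chosen first.

**Convex geometry.** Our potential is the negative of the entropic barrier [6] of a changing convex set, evaluated at the origin. We use the elementary fact that eroding a convex set by a segment loses no more volume than adding the segment gains. The idea of combining this fact with random signs comes from work of Reis and Rothvoss on $\ell_1$ sparsifiers [17].

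## 2. Method

A *poll* at $x$ makes $n$ calls and returns a most frequent answer. By Lemma 3.1 below, $n=O(\gamma^{-2}\log(2/\gamma))$ calls make a poll wrong with conditional probability at most $1/10$.

Let $\mathcal A\cong\mathbb R^{d+1}$ be the space of affine functions on $\mathbb R^d$, with Lebesgue measure on the coefficients. For a convex body $Q$, put
$$
C(Q)=\{z\in\mathcal A: z\le1\text{ on }Q\}.
$$
The central worker maintains a convex set $C\subset\mathcal A$, initially $C(K)$. This set assigns to each $y\in K$ the *penalty*
$$
V_C(y)=\sup_{z\in C}z(y).
$$

A reported subgradient $g$ at $x$ gives an affine function $h(y)=s\langle g,y-x\rangle$, with step size $s>0$. Write $[0,h]$ for the segment from $0$ to $h$ in $\mathcal A$, and put $h_+=\max(h,0)$. The two possible updates are
$$
C^+=C+[0,h],\qquad C^-=C\cap(C-h).
$$
Since $C^-+[0,h]\subset C$, they satisfy
$$
V_{C^+}=V_C+h_+,\qquad V_{C^-}\le V_C-h_+. \tag{2.1}
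$$
Thus $C^+$ penalizes the points that the cut rejects, and $C^-$ rewards them.

We use $C^+$ when a second poll confirms the first, and $C^-$ otherwise. A false cut is more often exposed than confirmed, so on average the exposed lies repay the damage done by the undetected ones.

---
**Algorithm 2.1** Signed cutting-plane method

**Input:** $K$, the number of rounds $T$, and the absolute constant $\eta$ from Lemma 3.4.

Set $C_0=C(K)$. For $t=1,\dots,T$, with $C=C_{t-1}$:

1. Choose $\lambda_t>0$ and $x_t\in\operatorname{int}K$ to minimize $\int_Ce^{\lambda z(x)}\,dz$. Write $M(D)=\int_De^{\lambda_tz(x_t)}\,dz$.
2. Poll $x_t$, and let $g$ be the reported subgradient. If $g=0$, use a fixed nonzero vector in its place.
3. Put $h(y)=s\langle g,y-x_t\rangle$, with $s>0$ chosen so that $M(C^+)=(1+\eta)M(C)$.
4. Poll $x_t$ again. Set $C_t=C^+$ if the two polls agree, and $C_t=C^-$ otherwise.

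**Output:** $x_1,\dots,x_T$.

---

It remains to choose one iterate. Finding all $T$ function values reliably would restore the logarithmic overhead, so we use a random-walk test of the kind used in [10].

---
**Algorithm 2.2** Selection

**Input:** $x_1,\dots,x_T$ and $H=1+\lceil\log(6T/\delta)\rceil$.

1. Poll each $x_t$ once more. Call the reported function value $v_t$ its *claim*.
2. Test the points in increasing order of their claims. To test $x_t$, start a counter at $1$ and poll $x_t$ repeatedly. Add $1$ when the reported value equals $v_t$, and subtract $1$ otherwise. Reject $x_t$ when the counter reaches $0$. Stop and **output** $\hat x=x_t$ when it reaches $H$.
3. If all points are rejected, or step 2 has used $3(T+H)$ polls, output an arbitrary point.

---

## 3. Theoretical results

Table 3.1 collects the notation. Logarithms are natural.

| Symbol | Meaning |
|---|---|
| $n$ | number of calls in one poll |
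| $x^*$ | a fixed minimizer of $f$ |
| $X$ | $(1-\varepsilon)x^*+\varepsilon K$, a set of $\varepsilon$-minimizers of volume $\varepsilon^d\operatorname{vol}K$ |
| $G(C)$ | average of $V_C$ over $X$ |
| $\Phi(C)$ | $\inf_\theta\log\int_Ce^{\theta(z)}dz$, over all linear functionals $\theta$ on $\mathcal A$ |
| $k_t$ | number of indices $i\le t$ for which $x_i$ is an $\varepsilon$-minimizer |
| $Q^\circ$ | polar body of $Q$ |

*Table 3.1. Notation.*

### 3.1. Mode distribution

**Lemma 3.1.** *Under (1.2), the mode of $m$ calls at one point is wrong with conditional probability at most $e\,m\,e^{-\gamma^2m/2}$. Hence there is $n=O(\gamma^{-2}\log(2/\gamma))$ such that, for every $j\ge1$, the mode of $jn$ calls is wrong with conditional probability at most $100^{-j}$.*

*Proof.* See Appendix A. ∎

### 3.2. Convergence of the signed cutting-plane method

**Theorem 3.2.** *There is an absolute constant $c_1$ with the following property. Let $\varepsilon,\delta\in(0,1/2]$ and $T=\lceil c_1d\log(1/(\varepsilon\delta))\rceil$. Under (1.2), Algorithms 2.1 and 2.2 always make at most*
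$$
O\!\left(n\,d\log\frac1{\varepsilon\delta}\right)
$$
*calls, and their output is an $\varepsilon$-minimizer with probability at least $1-\delta$. In particular, taking $\delta=\varepsilon$, a budget of $N$ calls gives*
$$
\mathbb Ef(\hat x)-f^*\le2B\exp\!\left(-\frac{c_2N}{nd}\right)
$$
*for an absolute constant $c_2>0$.*

The proof compares two quantities. The potential $\Phi(C_t)$ grows linearly in $t$ (Lemma 3.4). The average penalty $G(C_t)$ does not grow in expectation, except in rounds that query an $\varepsilon$-minimizer (Lemma 3.5). A large potential forces a large penalty (Lemma 3.6), so many rounds must query $\varepsilon$-minimizers.

We use two classical facts, both of which can be found in [5].

* **Borell's inequality.** There is an absolute constant $\kappa$ such that $(\mathbb E|Y|^4)^{1/4}\le\kappa\,\mathbb E|Y|$ for every linear functional $Y$ of a random vector with a log-concave density.
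* **The Blaschke–Santaló and Bourgain–Milman [3] inequalities.** Let $\omega_d$ be the volume of the unit ball. There is an absolute constant $c_0\in(0,1]$ such that every convex body $Q\subset\mathbb R^d$ satisfies
$$
c_0^d\,\omega_d^2\le\operatorname{vol}(Q)\min_{x\in\operatorname{int}Q}\operatorname{vol}\big((Q-x)^\circ\big)\le\omega_d^2. \tag{3.1}
$$

By its definition, $\Phi$ is monotone under inclusion, and
$$
\Phi(rC)=\Phi(C)+(d+1)\log r\qquad(r>0). \tag{3.2}
$$
Call $C$ *admissible* if it is closed and convex and $rC(K)\subset C\subset RC(K)$ for some $0<r\le R$. An admissible set contains the origin in its interior.

**Lemma 3.3.** *(i) There is a number $\alpha_d$, depending only on $d$, such that every convex body $Q$ satisfies*
$$
\Phi(C(Q))=\alpha_d+\log\min_{x\in\operatorname{int}Q}\operatorname{vol}\big((Q-x)^\circ\big).
$$
*(ii) If $C$ is admissible, the infimum defining $\Phi(C)$ is attained at a functional $\theta(z)=\lambda z(x)$ with $\lambda>0$ and $x\in\operatorname{int}K$. Moreover,*
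$$
\int_CY(z)\,e^{\theta(z)}\,dz=0\quad\text{for every linear functional }Y. \tag{3.3}
$$

*Proof.* Let $\lambda$ be the value of $\theta$ on the constant function $1$. If $\lambda\le0$, then $\int_{C(Q)}e^\theta=\infty$, because $C(Q)$ is closed under subtracting positive constants.

If $\lambda>0$, then $\theta(z)=\lambda z(x)$ for some $x\in\mathbb R^d$. Write $z(y)=\langle u,y-x\rangle+b$ and integrate over $b$. This gives
$$
\int_{C(Q)}e^{\lambda z(x)}dz=\frac{e^\lambda}{\lambda}\int_{\mathbb R^d}\exp\Big(-\lambda\max_{y\in Q}\langle u,y-x\rangle\Big)du .
$$
The right side equals $e^\lambda\lambda^{-d-1}d!\operatorname{vol}((Q-x)^\circ)$ if $x\in\operatorname{int}Q$, and is infinite otherwise. This proves (i).

For admissible $C$, it follows that $\int_Ce^\theta$ is finite exactly on the open set of functionals with $\lambda>0$ and $x\in\operatorname{int}K$. The integral is lower semicontinuous in $\theta$ by Fatou's lemma. It tends to infinity as $\|\theta\|\to\infty$, because $C$ contains a ball around the origin. Hence the minimum is attained in that open set. The gradient vanishes there, which is (3.3). ∎

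The next lemma holds for every direction $g$, true or false.

**Lemma 3.4.** *There is an absolute constant $\eta>0$ with the following property. If $C$ is admissible, then the step size in Algorithm 2.1 exists, both $C^+$ and $C^-$ are admissible, and*
$$
C^+\subset2C,\qquad\Phi(C^+)\ge\Phi(C)+0.9\eta,\qquad\Phi(C^-)\ge\Phi(C)-1.1\eta .
$$

*Proof.* Let $\theta(z)=\lambda z(x)$ be the minimizer from Lemma 3.3, so that $M$ has density $e^\theta$ and $\Phi(C)=\log M(C)$.

*Step 1: the change of mass.* Since $h(x)=0$, the density $e^\theta$ is constant on lines parallel to $h$. Passing to $C^+$ lengthens each chord of $C$ in this direction by the length of $h$. Passing to $C^-$ shortens each chord by at most the same amount. By Fubini's theorem,
$$
M(C^+)=M(C)+sS,\qquad M(C^-)\ge M(C)-sS,
$$
where $S>0$ does not depend on $s$. It is finite because $C^+$ lies in a dilate of $C$. So $s=\eta M(C)/S$ is the required step size, and
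$$
M(C^+)=(1+\eta)M(C),\qquad M(C^-)\ge(1-\eta)M(C). \tag{3.4}
$$

*Step 2: the new sets are almost centered.* Let $(D_1,D_2)$ be either $(C,C^+)$ or $(C^-,C)$. Then $D_1\subset D_2$ and $M(D_2\setminus D_1)\le\eta M(D_2)$. Put $\beta=2\kappa\eta^{3/4}$, and take $\eta$ so small that $\beta\le1/4$.

The normalized restriction of $M$ to $D_2$ is log-concave. For every linear functional $Y$, the inequalities of Hölder and Borell give
$$
\int_{D_2\setminus D_1}|Y|\,dM\le\frac\beta2\int_{D_2}|Y|\,dM,
\qquad\text{and hence}\qquad
\int_{D_2\setminus D_1}|Y|\,dM\le\beta\int_{D_1}|Y|\,dM .
$$
By (3.3), the integral of $Y$ over $C$ vanishes. Therefore, for $C'=C^+$ or $C'=C^-$,
$$
\Big|\int_{C'}Y\,dM\Big|\le\beta\int_{C'}|Y|\,dM. \tag{3.5}
$$

*Step 3: admissibility.* By (3.5), no nonzero linear functional has constant sign on $C^-$. Hence $0\in\operatorname{int}C^-$, and so $h\in\operatorname{int}C$. This gives $C\subset C^+\subset2C$. Also $h\in(1-r)C$ for some $r\in(0,1)$, which gives $rC\subset C^-\subset C$. Both sets are closed and convex, so they are admissible.

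*Step 4: the change of minimizer.* Let $\mathbb E'$ denote expectation under the normalized restriction of $M$ to $C'$. For every linear functional $Y$,
$$
\int_{C'}e^{\theta+Y}=M(C')\,\mathbb E'e^Y .
$$
Put $u=\mathbb E'|Y|$. By (3.5), $\mathbb E'Y\ge-\beta u$ and $\mathbb E'Y_+=(u+\mathbb E'Y)/2\ge u/4$. The inequality $e^y\ge1+y+y_+^2/2$ now yields
$$
\mathbb E'e^Y\ge1-\beta u+\frac{u^2}{32}\ge1-8\beta^2 .
$$
Taking the infimum over $Y$ and using (3.4), we obtain
$$
\Phi(C^\pm)\ge\Phi(C)+\log(1\pm\eta)+\log(1-32\kappa^2\eta^{3/2}).
$$
The claimed bounds follow when $\eta$ is a small enough absolute constant. ∎

**Lemma 3.5.** *The sequence $2^{-k_t}G(C_t)$ is a nonnegative supermartingale with initial value $1$.*

*Proof.* We have $V_{C_0}=1$ on $K$, and $V_{C_t}>0$ by admissibility. Condition on the history up to and including the first poll of round $t$. This fixes $x_t$, $k_t$ and $h$. There are three cases.

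If $x_t$ is an $\varepsilon$-minimizer, then $k_t=k_{t-1}+1$. Lemma 3.4 gives $C_t\subset2C_{t-1}$, so $G(C_t)\le2G(C_{t-1})$.

If $x_t$ is not an $\varepsilon$-minimizer and the first poll is correct, then $g\ne0$, and
$$
h(y)\le s\,(f(y)-f(x_t))<0\qquad\text{for all }y\in X.
$$
So $h_+=0$ on $X$. By (2.1), neither update increases $G$.

If $x_t$ is not an $\varepsilon$-minimizer and the first poll is wrong, then the polls can agree only if the second is also wrong. This has conditional probability at most $1/10$. Let $\bar h\ge0$ be the average of $h_+$ over $X$. By (2.1), the conditional expectation of $G(C_t)$ is at most
$$
G(C_{t-1})+\tfrac1{10}\bar h-\tfrac9{10}\bar h\le G(C_{t-1}). \qquad ∎
$$

**Lemma 3.6.** *Every admissible $C$ satisfies*
$$
\Phi(C)-\Phi(C_0)\le(d+1)\log\big(2G(C)\big)+d\log\frac1{c_0\varepsilon}+\log2 .
$$

*Proof.* The set $Q=\{y\in X:V_C(y)\le2G(C)\}$ is compact and convex. By Markov's inequality, $\operatorname{vol}Q\ge\frac12\varepsilon^d\operatorname{vol}K$. Every $z\in C$ is at most $2G(C)$ on $Q$, so $C\subset2G(C)\cdot C(Q)$. By (3.2),
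$$
\Phi(C)\le(d+1)\log(2G(C))+\Phi(C(Q)).
$$
Finally, Lemma 3.3(i) and (3.1) give
$$
\Phi(C(Q))-\Phi(C(K))\le\log\frac{\operatorname{vol}K}{c_0^d\operatorname{vol}Q}\le d\log\frac1{c_0\varepsilon}+\log2 .\qquad ∎
$$

**Lemma 3.7.** *Let $k=\lceil4\log(6/\delta)\rceil$. Conditionally on any run of Algorithm 2.1 with $k_T\ge k$, Algorithm 2.2 outputs an $\varepsilon$-minimizer with probability at least $1-2\delta/3$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 3.2.* In each round the polls disagree with conditional probability at most $1/5$. By the Azuma–Hoeffding inequality, they disagree in more than $T/4$ rounds with probability at most $e^{-T/200}$. This is at most $\delta/6$ when $c_1$ is large. Outside this event, Lemma 3.4 gives
$$
\Phi(C_T)-\Phi(C_0)\ge\Big(\tfrac34\cdot0.9-\tfrac14\cdot1.1\Big)\eta T=0.4\,\eta T .
$$
By Lemma 3.5 and Markov's inequality, $G(C_T)\le6\cdot2^{k_T}/\delta$ with probability at least $1-\delta/6$. When both bounds hold, Lemma 3.6 yields
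$$
0.4\,\eta T\le(d+1)\Big(k_T\log2+\log\frac{12}\delta\Big)+d\log\frac1{c_0\varepsilon}+\log2 .
$$
For large $c_1$ this forces $k_T\ge k$. By Lemma 3.7, the total failure probability is at most $\delta/6+\delta/6+2\delta/3=\delta$.

The two algorithms use at most $3T+3(T+H)=O(T)$ polls. The last statement follows because the expected error is at most $(\varepsilon+\delta)B$. ∎

**Remark 3.8.**

(i) The proof needs only that each poll is wrong with probability at most $1/10$. If $p_0\ge0.9$, two workers per round are therefore enough.

(ii) The negative update is what removes the dimension from the redundancy. Without it, each confirmed lie could multiply $G$ by a constant. In Lemma 3.6 this would cancel order $d$ rounds of progress.

(iii) Convexity of $f$ is used only to produce $X$ and to separate it from non-minimizers. So the same algorithms find a point of an unknown convex body $X\subset K$ of relative volume at least $\varepsilon^d$ from a faulty separation oracle. One assigns the value $0$ to points of $X$ and $1$ to other points. This is a $d$-dimensional form of noisy binary search.

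(iv) Suppose that $f=\sum_{i=1}^mf_i$ and that each term is held by its own pool of workers, as in [13]. Taking the mode of $O(n\log(2m))$ calls per term gives a valid poll for the sum. Theorem 3.2 then applies, with a redundancy that does not depend on $d$, $\varepsilon$ or $\delta$.

### 3.3. Optimality

Braun, Guzmán and Pokutta [4] proved a lower bound that holds even with exact answers. On $[-1,1]^d$, for convex functions that are $1$-Lipschitz in $\ell_\infty$, every randomized algorithm with bounded error probability needs $\Omega(d\log(1/\varepsilon))$ calls. Adversarial workers add a second term.

**Theorem 3.9.** *Let $0<p_1<p_0$, $p_0+p_1\le1$ and $\varepsilon\le1/(5d)$, and let $K$ be a simplex. Suppose an algorithm makes at most $N$ calls and finds an $\varepsilon$-minimizer with probability at least $1-\delta$, for every $f$ and every adversary satisfying (1.2). Then*
$$
N\ge\frac{(d+1)\log(1/(4\delta))}{(p_0-p_1)\log(p_0/p_1)} .
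$$

*Proof.* Let $\ell_0,\dots,\ell_d$ be the barycentric coordinates. Put $f=\max_i\ell_i$ and $f_j=\max_{i\ne j}\ell_i$. In each case the reliable subgradient is the gradient of the maximizing $\ell_i$ of smallest index. An $\varepsilon$-minimizer of $f_j$ has $\ell_j\ge1-d\varepsilon\ge0.8$. An $\varepsilon$-minimizer of $f$ has $\ell_j\le1/(d+1)+\varepsilon\le0.7$. So the algorithm distinguishes $f$ from each $f_j$.

Let $i(x)$ be the first maximizing index for $f$ at $x$. When the objective is $f$, a call at $x$ returns the answer of $f$ with probability $p_0$ and that of $f_{i(x)}$ with probability $p_1$. Otherwise it returns a sample from a fixed atomless law. When the objective is $f_j$, we use the same law, except that $p_0$ and $p_1$ are exchanged if $i(x)=j$. These laws satisfy (1.2), because $f$ and $f_j$ have the same answer whenever $i(x)\ne j$.

Under $f$, there is an index $j$ for which the expected number of calls with $i(x)=j$ is at most $N/(d+1)$. By the chain rule, the relative entropy between the transcripts under $f$ and $f_j$ is at most
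$$
D=\frac N{d+1}(p_0-p_1)\log\frac{p_0}{p_1}.
$$
The Bretagnolle–Huber inequality [19] says that the two error probabilities of any test sum to at least $\frac12e^{-D}$. Hence $2\delta\ge\frac12e^{-D}$. ∎

Fix $p_0$ and $p_1$ as in Theorem 3.9, and let $\varepsilon$ and $\delta$ be below a small absolute constant. The worst-case number of calls over convex bodies is then $\Theta(d\log(1/(\varepsilon\delta)))$ whenever $\delta\ge\varepsilon$ or $\varepsilon\le1/(5d)$.

### 3.4. Dimension-free rates

In high dimension one uses gradient methods instead. The following rates are the optimal ones for exact answers [14, 15].

**Theorem 3.10.** *Let $f$ be convex on $\mathbb R^d$, with a minimizer $x^*$, and let $\|x_0-x^*\|\le R$. Under (1.2), the following bounds are attainable.*

| Assumption | $\mathbb Ef(\hat x)-f^*$ | Expected number of calls |
|---|---|---|
| $f$ is $L_0$-Lipschitz | $O(L_0R/\sqrt T)$ | $O(nT)$ |
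| $\nabla f$ is $L$-Lipschitz | $O(LR^2/T^2)$ | $O(nT)$ |
| $\nabla f$ is $L$-Lipschitz and $f$ is $\mu$-strongly convex | $\varepsilon\mu R^2$, for $\varepsilon\le1/2$ | $O(n\sqrt{L/\mu}\,\log(1/\varepsilon))$ |

These methods are linear in the gradient, so it suffices to remove the bias of the mode. We use random truncation [18], as [8] does. The added point is that large reported gradients receive more checking.

**Lemma 3.11.** *Let $g=g(x)$ and $\tau>0$. There is an estimator $\hat g$ with $\mathbb E\hat g=g$ and $\mathbb E\|\hat g\|^2\le10(\|g\|^2+\tau^2)$ that uses $O(n(1+\|g\|^2/\tau^2))$ calls in expectation.*

*Proof.* At level $j=0,1,\dots$, let $m_j$ be the subgradient in the mode of $(j+1)n$ fresh calls. Call the level *open* if $\|m_j\|\le2^j\tau$. Put $u_j=m_j$ at an open level and $u_j=0$ otherwise, with $u_{-1}=0$. After an open level, stop with probability $1/2$. After any other level, continue. Let $J$ be the last level, and let $W_j$ be $2$ raised to the number of open levels before $j$. Set
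$$
\hat g=\sum_{j\le J}W_j(u_j-u_{j-1}).
$$

Consider the infinite sequence $(m_j)$ that results if every coin says to continue. It is independent of the coins, and given this sequence, $\mathbb P(J\ge j)=1/W_j$. Let $r$ be the first level from which all $m_j$ are correct. By Lemma 3.1, $r$ is almost surely finite and $\mathbb P(r=i)\le100^{-i}$. Hence $u_j=g$ eventually, and the conditional mean of $\hat g$ telescopes to $g$.

Let $j_0$ be the least $j\ge0$ with $\|g\|\le2^j\tau$. The terms of $\hat g$ with $j\le r$ have total norm at most $2\cdot4^r\tau$. The only possible nonzero term with $j>r$ is the one with $j=j_0$. Its norm is at most $2^r\|g\|$, because levels $r,\dots,j_0-1$ are not open. Thus $\|\hat g\|\le2\cdot4^r(\tau+\|g\|)$. Since $\mathbb E16^r\le1.2$, the second moment bound follows.

All levels from $\max(r,j_0)$ on are open. The expected number of calls is therefore $O(n\,\mathbb E(J+1)^2)=O(n(1+j_0^2))$, which is within the stated bound. ∎

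*Proof of Theorem 3.10.* For the first row take $\tau=L_0$. Then $\hat g$ is an unbiased subgradient with $\mathbb E\|\hat g\|^2\le20L_0^2$ and expected cost $O(n)$. The averaged stochastic subgradient method has expected error at most $L_0R\sqrt{20/T}$ [14].

For the second row we use acceleration with relative noise, as in [20]. Put
$$
a_t=\frac t{400L},\qquad A_t=\sum_{i\le t}a_i,\qquad b_t=\frac{A_t}{40L},\qquad\tau_t^2=\frac{R^2}{Tb_t},
$$
and note that $5a_t^2\le b_t$. Starting from $z_0=x_0$, iterate
$$
y_t=\frac{A_{t-1}x_{t-1}+a_tz_{t-1}}{A_t},\qquad x_t=y_t-\frac{\hat g_t}{10L},\qquad z_t=z_{t-1}-a_t\hat g_t,
$$
where $\hat g_t$ estimates $g_t=\nabla f(y_t)$ with parameter $\tau_t$. Conditionally on the past,
$$
\mathbb Ef(x_t)\le f(y_t)-\frac{\|g_t\|^2-\tau_t^2}{20L},
$$
$$
\tfrac12\mathbb E\|z_t-x^*\|^2\le\tfrac12\|z_{t-1}-x^*\|^2-a_t\langle g_t,z_{t-1}-x^*\rangle+b_t(\|g_t\|^2+\tau_t^2).
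$$
Convexity gives $A_tf(y_t)-A_{t-1}f(x_{t-1})-a_tf^*\le a_t\langle g_t,z_{t-1}-x^*\rangle$. So the expected increment of $A_t(f(x_t)-f^*)+\frac12\|z_t-x^*\|^2$ is at most $3b_t\tau_t^2-b_t\|g_t\|^2$. Summing over $t$ gives
$$
A_T\,(\mathbb Ef(x_T)-f^*)+\frac{R^2}T\,\mathbb E\sum_{t\le T}\frac{\|g_t\|^2}{\tau_t^2}\le\frac72R^2 .
$$
The first term gives the rate. The second term and Lemma 3.11 bound the expected number of calls by $O(nT)$.

This argument needs only $\mathbb E\|x_0-x^*\|^2\le R^2$. Under strong convexity, $T=O(\sqrt{L/\mu})$ steps give expected error at most $\mu R^2/8$, and hence $\mathbb E\|x_T-x^*\|^2\le R^2/4$. Restarting with $R/2$ proves the third row. ∎

## 4. Conclusion and future work

When the reliable workers form the largest group by a fixed gap, adversaries change the classical complexity bounds considered here by only a constant factor. No trusted data, worker identities or bounds on the errors are needed. For cutting planes, the essential step is to apply an exposed false answer with a negative sign instead of discarding it.

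Three questions remain. First, repeated erosion may make the description of $C_t$ exponentially long, and we do not know whether the bound of Theorem 3.2 can be attained in polynomial time. Second, the factor $\log(2m)$ in Remark 3.8(iv) may be removable. Third, the optimal dependence on $\delta$ is open when $\delta$ is very small and $\varepsilon$ is much larger than $1/d$.

## Appendix A. Proof of Lemma 3.1

We may assume $\gamma m\ge1$, since otherwise the bound exceeds $1$. Let the answers be $w_1,\dots,w_m$, and let $a$ be the correct one. For fixed $i$, put
$$
\xi_s=\mathbf 1\{s>i,\ w_s=w_i\ne a\}-\mathbf 1\{w_s=a\}.
$$
Then $|\xi_s|\le1$, and by (1.2) its conditional mean is at most $-\gamma$. If a wrong mode first appears at call $i$, then $\sum_s\xi_s\ge-1$. By the Azuma–Hoeffding inequality, this has probability at most
$$
\exp\!\left(-\frac{(\gamma m-1)^2}{2m}\right)\le e^{1-\gamma^2m/2}.
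$$
A union bound over $i$ proves the first claim. For the second, choose $n$ with $e\,n\,e^{-\gamma^2n/2}\le1/100$ and use $ejn\le(en)^j$. ∎

## Appendix B. Proof of Lemma 3.7

Write $q$ for the counter. For a false claim, $q$ increases with conditional probability at most $1/10$. So $9^q$ is a supermartingale, and the claim is accepted with probability at most $9^{1-H}$. For a true claim, $9^{-q}$ is a supermartingale, and the claim is rejected with probability at most $1/9$.

Fix $k$ indices $t$ for which $x_t$ is an $\varepsilon$-minimizer. Each of the following four events has probability at most $\delta/6$.

1. *Some false claim is accepted.* The probability is at most $T9^{1-H}$.

2. *Fewer than $k/2$ of the fixed indices receive true claims.* By the Azuma–Hoeffding inequality, the probability is at most $e^{-0.32k}$.

3. *At least $k/2$ of the fixed indices receive true claims, and all of these are rejected.* The probability is at most $9^{-k/2}$.

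4. *Step 2 uses all of its $3(T+H)$ polls.* A rejected test containing $w$ wrong polls has length at most $2w+1$. The last test, if it contains $w$ wrong polls, has length at most $2w+H$. So this event requires at least $T+H$ wrong polls, which is one third of the total. By the Azuma–Hoeffding inequality, the probability is at most $e^{-0.3T}\le e^{-0.3k}$.

If none of these events occurs, the algorithm accepts a true claim. It does so no later than the last test of a fixed index with a true claim. The tests run in increasing order of claims, so $f(\hat x)$ is at most the value of an $\varepsilon$-minimizer. ∎
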